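# The Boundary Between Beneficial and Malignant Covariate Shifts, to Within Nine Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate shift can lower the risk of an interpolating model as well as raise it. Mallinar, Zane, Frei and Yu found that one and the same shift can do either, depending on how overparameterized the model is. They described the two extremes for the variance of a benignly overfit minimum-norm interpolator. We locate the boundary between these extremes for every Gaussian source.

For any shift that adds energy at the top of the source spectrum and removes it at the bottom, or the reverse, we give explicit numbers $n_B\le n_V$. The effect on the expected variance has one sign below $n_V-9$ training samples and the opposite sign above $n_V+9$. The same holds at $n_B$ for the bias of an isotropic signal. There is no condition on the source spectrum, and the two covariances need not commute. The constant 9 cannot be lowered below 5. We deduce a taxonomy for the full excess risk, a linear law for the effect of a ridge penalty on the boundary, and a rule of signs for arbitrary shifts.

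## 1 Introduction

When a model is trained on one distribution and used on another, the first question is whether its error will go up or down. For the minimum-norm interpolator (MNI), the two distributions do not determine the answer.

Mallinar et al. [MZFY24] multiply the top $k$ source eigenvalues by $\alpha>1$ and the others by $\beta<1$. They find that the variance falls under *mild* overparameterization and rises under *severe* overparameterization. They call the shift *beneficial* in the first case and *malignant* in the second. Their regimes are defined by $\omega(\cdot)$ and $o(\cdot)$ conditions, and their analysis assumes commuting covariances and the benign overfitting conditions of [BLLT20]. Their experiments suggest more. The risk curves cross at a definite point, and similar shifts appear for tempered spectra, catastrophic spectra and non-commuting covariances.

Locating the crossover means finding the sign of a difference of two nearly equal risks. An approximation with relative error $\eta$ says nothing when the gain and the loss from the shift agree to within $\eta$, and this can happen at every sample size at once. We therefore compare the errors in different eigendirections with each other directly.

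**Summary of contributions.**

- We prove exact inequalities between the errors of the MNI in any two source eigendirections. They hold for every Gaussian source (Theorem 3.1).
- We locate the crossovers of the bias and the variance to within nine samples (Theorem 3.2). This gives three regimes for the excess risk. In the middle one, the verdict depends on the signal-to-noise ratio (Corollary 3.3).
- We give sign criteria for arbitrary shifts and bound their number of crossovers (Theorem 3.4). We also show that a ridge penalty moves the boundary linearly (Theorem 3.5).

### 1.1 Prior Work and Comparisons to this Work

**Risk bounds under covariate shift:** The closest result is Theorem 3.4 of [MZFY24]. Tang et al. [TWFJ25] give upper bounds for general target covariances. Both papers treat subgaussian data with high probability, but their unspecified constant factors leave the crossover undetermined. Our results concern expected risks and Gaussian sources.

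**Asymptotic formulas:** Out-of-distribution risks have been computed in the proportional limit [TAP21, PDT24] and by the replica method [CBP21]. Tripuraneni et al. [TAP21] use such formulas to order shifts by hardness. The weights in (2) below are the familiar ones from this literature.

**Finite-sample formulas:** Cheng and Montanari [CM24] and Misiakiewicz and Saeed [MS24] prove relative-error approximations with spectrum-dependent factors. Dereziński et al. [DLM20] obtain exact expressions for a determinantal surrogate of the i.i.d. design. Section 4.2 shows that even a relative error of order $1/n$ would not imply our crossover theorem.

**Techniques:** We start from the Kac–Rice formula, which has been applied to convex empirical risk minimization in [AMS25]. It leads to a double integral of the type found for real Wishart eigenvalue densities by Recher et al. [RKGZ12]. We integrate by parts in the manner of Aomoto [Aom87]. The integral representation serves as a tool here. Our contribution is the comparison inequalities and the resulting taxonomy.

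## 2 Preliminaries

### 2.1 Source and Target Data

The rows of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma_s)$ vectors. Unless stated otherwise, $1\le n\le p-2$. We work in a basis where
$$\Sigma_s=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad \lambda_1\ge\dots\ge\lambda_p>0 .$$
The labels are $X\theta^*+\xi$, with $X,\theta^*,\xi$ independent. The noise is centered with covariance $\sigma^2I$, and $\mathbb E\,\theta^*\theta^{*\top}=\rho^2I$. This includes the uniformly distributed signals used in the experiments of [MZFY24]. Statements about the variance do not involve $\theta^*$.

The target has the same regression function. Its covariates have any distribution with a finite second moment matrix $\Sigma_t$. We write
$$\Delta_i=(\Sigma_t)_{ii}-\lambda_i .$$

### 2.2 Min-Norm Interpolator and Excess Risk

The MNI is $\hat\theta=X^+(X\theta^*+\xi)$. Its expected excess risk on the target is $R_t=\mathbb E\|\hat\theta-\theta^*\|_{\Sigma_t}^2$, and $R_s$ is defined likewise. Set
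$$B_i=\mathbb E\,(I-X^+X)_{ii},\qquad V_i=\mathbb E\,\big((X^\top X)^+\big)_{ii}.$$
These numbers are positive. They are finite because a standard inverse Wishart matrix has a finite mean when $n\le p-2$. Flipping the sign of a column of $X$ shows that both expected matrices are diagonal. Hence
$$R_t-R_s=\rho^2\mathcal D_B(n)+\sigma^2\mathcal D_V(n),\qquad \mathcal D_U(n):=\sum_i\Delta_iU_i\quad(U\in\{B,V\}).\tag{1}$$
Following [MZFY24], a shift is *malignant* if $R_t>R_s$ and *beneficial* if $R_t<R_s$.

### 2.3 Effective Dimension and Head-Heavy Shifts

For $x\ge0$ let
$$\ell_\lambda(x)=1+\lambda x,\qquad h_\lambda(x)=\frac{\lambda x}{1+\lambda x},\qquad d(x)=\sum_{i=1}^p h_{\lambda_i}(x).$$
We abbreviate $\ell_i=\ell_{\lambda_i}$ and $h_i=h_{\lambda_i}$, and put $d(\infty)=p$. For real $0<r<p$, let $\gamma_r$ solve $d(\gamma_r)=r$. Define
$$w_i^B(x)=\frac1{\ell_i(x)},\qquad w_i^V(x)=\frac{\lambda_i}{\ell_i(x)^2},\qquad \Phi_U(x)=\sum_i\Delta_iw_i^U(x).\tag{2}$$

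**Definition 1 (Head-heavy shifts).** A shift is *head-heavy* if $\Delta\ne0$ and there is a $k$ with $\lambda_k>\lambda_{k+1}$ such that $\Delta_i\ge0$ for $i\le k$ and $\Delta_i\le0$ for $i>k$. Its *crossover sample sizes* are
$$n_U=d(x_U),\qquad x_U=\sup\{x>0:\Phi_U(x)>0\}\in[0,\infty],$$
where $\sup\emptyset=0$.

The shifts with $\alpha>1>\beta$ are head-heavy when $\lambda_k>\lambda_{k+1}$. Since (1) is linear in $\Delta$, the opposite pattern is covered by replacing $\Delta$ with $-\Delta$ and reversing every verdict.

## 3 Main Theorems

Our first theorem describes how the error is divided among the source eigendirections. For every pair $i,j$, the ratio $U_i/U_j$ lies between the values that (2) predicts for $n-9$ and $n+9$ samples. Appendices B and C contain the proof.

**Theorem 3.1 (Bias and variance profiles).** *Let $U\in\{B,V\}$.*

1. *If $n+9<p$, then $U_i/w_i^U(\gamma_{n+9})$ is nonincreasing in $i$.*
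2. *If $n>9$, then $U_i/w_i^U(\gamma_{n-9})$ is nondecreasing in $i$.*

There is no error term. The theorem therefore remains informative for nearly equal eigenvalues and across arbitrarily large spectral gaps.

### 3.1 A Taxonomy of Shifts

The results of this subsection and the next are proved in Appendices D and E.

**Theorem 3.2 (Location of the crossover).** *For every head-heavy shift, $n_B\le n_V$. For $U\in\{B,V\}$,*
$$\mathcal D_U(n)>0\ \text{ if } n<n_U-9,\qquad \mathcal D_U(n)<0\ \text{ if } n>n_U+9 .$$
*Moreover,*

- *$n_B>0$ if and only if $\operatorname{tr}\Sigma_t>\operatorname{tr}\Sigma_s$;*
- *$n_V>0$ if and only if $\operatorname{tr}(\Sigma_s\Sigma_t)>\operatorname{tr}(\Sigma_s^2)$;*
- *each of $n_B,n_V$ is less than $p$ if and only if $\operatorname{tr}(\Sigma_s^{-1}\Sigma_t)<p$.*

The comparison of $\operatorname{tr}\Sigma_t$ with $\operatorname{tr}\Sigma_s$, discussed in [MZFY24], thus governs one end of the bias curve. Combining the theorem with (1) gives the taxonomy for the full risk.

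**Corollary 3.3 (Three regimes).** *Consider a head-heavy shift, and let $\rho,\sigma>0$.*

1. ***Severe overparameterization.*** *If $n<n_B-9$, the shift is malignant at every signal-to-noise ratio.*
2. ***Intermediate overparameterization.*** *If $n_B+9<n<n_V-9$, the number $\mathcal D_V(n)/|\mathcal D_B(n)|$ is positive and finite. The shift is malignant when $\rho^2/\sigma^2$ is below this number and beneficial when it is above.*
3. ***Mild overparameterization.*** *If $n>n_V+9$, the shift is beneficial at every signal-to-noise ratio.*

### 3.2 Arbitrary Shifts, Regularization and Tightness

A general shift can have several crossovers. Let $m_n=n-\sum_ih_i(\gamma_n)^2$. The ratio $n/m_n$ is the overfitting coefficient of [ZSVS24], which is bounded for benign and tempered spectra. Call $n$ *decisive* for $U$ if
$$|\mathcal D_U(n)|>\frac{18}{m_n}\sum_i|\Delta_i|U_i .$$
For such spectra, this excludes only the sample sizes at which gain and loss cancel to relative order $1/n$.

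**Theorem 3.4 (Arbitrary shifts).** *Let $\Sigma_t$ be arbitrary and $U\in\{B,V\}$.*

1. *If $n+9<p$ and $\sum_{i\le k}\Delta_iw_i^U(\gamma_{n+9})\ge0$ for all $k$, strictly for $k=p$, then $\mathcal D_U(n)>0$.*
2. *If $n>9$ and $\sum_{i\ge k}\Delta_iw_i^U(\gamma_{n-9})\le0$ for all $k$, strictly for $k=1$, then $\mathcal D_U(n)<0$.*
3. *At each decisive $n$, $\mathcal D_U(n)$ has the sign of $\Phi_U(\gamma_n)$. If $(\Delta_1,\dots,\Delta_p)$ has $K$ sign changes, then $\mathcal D_U$ has at most $K$ sign changes along the decisive sample sizes. This bound is attained for every $K$.*

*Parts 1 and 2 also hold with the signs of the sums and of $\mathcal D_U(n)$ reversed.*

**Theorem 3.5 (Ridge regression).** *Consider a head-heavy shift and the ridge estimator $(X^\top X+\tau I)^{-1}X^\top(X\theta^*+\xi)$, with $\tau>0$ and any $n\ge1$. The shift raises the expected variance if $n<n_V+\tau x_V-9$, and lowers it if $n>n_V+\tau x_V+9$.*

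*For $\tau=\sigma^2/\rho^2$, the same statement holds for the whole excess risk, with $n_B+\tau x_B$ in place of $n_V+\tau x_V$.*

The last estimator is Bayes optimal when the signal and noise are Gaussian. The crossover therefore persists for the best possible learner.

**Theorem 3.6 (Tightness).** *Theorem 3.2 is false if 9 is replaced by any number smaller than 5.*

## 4 Examples

### 4.1 Spiked Covariance Models

Let the source have $k$ eigenvalues equal to $\delta$ and $p-k$ equal to $\epsilon<\delta$. Multiply them by $\alpha>1$ and $\beta<1$ respectively. Put
$$C=\frac{\alpha-1}{1-\beta},\qquad q=\frac{Ck}{p-k}.$$
The equations $\Phi_B=0$ and $\Phi_V=0$ become $h_\epsilon/h_\delta=q$ and $h_\epsilon/h_\delta=\sqrt q$. Solving them gives
$$n_B=N(q),\qquad n_V=N(\sqrt q),\qquad N(u)=\big(k+u(p-k)\big)\frac{\delta-\epsilon/u}{\delta-\epsilon},$$
whenever the argument of $N$ lies in $(\epsilon/\delta,1)$. For $q<1$ and $\epsilon/\delta\to0$,
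$$n_B\to(1+C)k,\qquad n_V\to k+\sqrt{Ck(p-k)} .$$
The second limit sharpens the balance $n^2\asymp Ck(p-k)$ of [MZFY24]. The first shows that, for strong spikes and $p\gg k$, most sample sizes below that balance lie in the intermediate regime. There the variance rises while the bias falls.

### 4.2 Nearly Flat Spectra

In the same model take $\epsilon=1$ and $\delta=1+\eta$. The function $N$ runs continuously from $0$ to $p$, so a suitable $C$ places $n_V$ anywhere in $(0,p)$. The positive and negative parts of $\Phi_V(x)$ then agree within a factor $(1+\eta)^2$ for every $x$. If $\eta\ll1/p$, an approximation with relative error $1/n$ cannot determine the sign at any sample size. Theorem 3.2 determines it at all but at most 19 of them.

## 5 Conclusion and Future Work

For Gaussian sources, the boundary between mild and severe overparameterization is given by a scalar equation, up to a universal number of samples. The same equation applies to benign, tempered and catastrophic spectra.

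We have not determined the best constant, which lies between 5 and 9. Nor have we shown that the sign changes only once inside the window. It remains to find the width of the transition for a single training set, and to see how much of this precision survives for non-Gaussian sources and neural networks.

## A Key results from prior work and technical lemmas

Let $e_a$ be the $a$-th elementary symmetric polynomial of the source eigenvalues. A superscript lists omitted eigenvalues. We set $e_a=0$ for $a<0$ and write
$$D(x)=\prod_k\ell_k(x),\qquad r_k=e_{n-1}^{(k)} .$$
Then $\sum_kr_k=(p-n+1)e_{n-1}$ and $\sum_k\lambda_kr_k=ne_n$. We use four classical facts.

**Rice's formula** [AW09, Theorem 6.2]. Let $F$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^N$ to $\mathbb R^N$. Suppose each $F(v)$ is nondegenerate and that almost surely $F$ has no singular zero. The expected number of zeros in a Borel set is the integral over that set of $\mathbb E[\,|\det F'(v)|\mid F(v)=0]$ times the density of $F(v)$ at $0$.

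**Newton's inequalities and Darroch's theorem** [Dar64]. Elementary symmetric polynomials of positive numbers form a log-concave sequence. Every mode of a sum of independent Bernoulli variables is within 1 of its mean.

With success probabilities $h_j(x)$, $j\ne k$, the probability of $a$ successes is proportional to $e_a^{(k)}x^a$. At $x=e^{(k)}_{a-1}/e^{(k)}_a$, both $a-1$ and $a$ are modes. Thus
$$a-1\le d\big(e^{(k)}_{a-1}/e^{(k)}_a\big)\le a+1\qquad(1\le a\le p-1).\tag{3}$$

**Rule of signs** [Kar68]. Let $b>0$ and $0<\kappa_1<\dots<\kappa_N$. The function $\sum_ia_i(\kappa_i+x)^{-b}$, with $a\neq0$, has at most as many positive zeros as $(a_i)$ has sign changes.

**Chebyshev's inequality.** Two functions of one random variable that are monotone in the same direction have nonnegative covariance. In particular, reweighting a law by a nondecreasing function cannot lower its mean, and reweighting by a nonincreasing function cannot raise it.

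We now represent the MNI of pure noise. Let $z\sim N(0,I_n)$ be independent of $X$, and put $\eta=X^+z$ and $Y=\|\eta\|^2$. Then $V_i=\mathbb E\eta_i^2$. For $s,t>0$ define
$$d\nu=\frac{|s-t|\,(st)^{(n-1)/2}}{\sqrt{D(s)D(t)}}\,ds\,dt,\qquad v_k=\frac{\lambda_k}{\ell_k(s)\ell_k(t)} .$$
Let $\langle f\rangle$ be the average of $f(s\cos^2\phi+t\sin^2\phi)$ over a uniform angle $\phi$.

**Lemma A.1.** *Let $1\le n<p$. There is a constant $C>0$, independent of $i$ and $\psi$, such that for all measurable $\psi\ge0$,*
$$\mathbb E[\eta_i^2\psi(Y)]=C\int v_i\sum_k(1+2\cdot\mathbf 1_{k=i})\,r_kv_k\,\langle\ell_k\psi\rangle\,d\nu .$$

*Proof.* **Step 1: the density of $\eta$.** Apply Rice's formula to
$$F(\eta,\alpha)=(X^\top\alpha-\eta,\ X\eta-z),\qquad (\eta,\alpha)\in\mathbb R^p\times(\mathbb R^n\setminus\{0\}).$$
This field is nondegenerate and $|\det F'|=\det(XX^\top)>0$. Its only zero is $(X^+z,(XX^\top)^{-1}z)$.

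Fix $(\eta,\alpha)$, and let $R=\eta^\top\Sigma_s\eta$ and $\Omega=(\Sigma_s^{-1}+\eta\eta^\top)^{-1}$. The density of $X\eta-z$ at $0$ is proportional to $(1+R)^{-n/2}$. Given $X\eta=z$, the rows of $X$ are independent $N(0,\Omega)$. The conditional density of $X^\top\alpha$ at $\eta$ is therefore proportional to
$$\|\alpha\|^{-p}(1+R)^{1/2}\exp\big(-\eta^\top\Omega^{-1}\eta/(2\|\alpha\|^2)\big).$$

Rotate $\alpha$ onto the first axis. Under both conditions, the first row is $\eta/\|\alpha\|$ and the other rows remain independent $N(0,\Omega)$. Projecting those rows onto $\eta^\perp$ and using Cauchy–Binet gives
$$\mathbb E[\det XX^\top\mid F=0]=\frac{(n-1)!}{\|\alpha\|^2}\,[x^{n-1}]\ \eta^\top\operatorname{adj}(I+x\Omega)\,\eta .$$
With $\chi=\sum_k\lambda_k\eta_k^2/\ell_k(x)$, the rank-one update formulas give
$$\det(I+x\Omega)=\frac{D(x)(1+\chi)}{1+R},\qquad \eta^\top(I+x\Omega)^{-1}\eta=Y-\frac{x\chi}{1+\chi}.$$
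Their product is $(1+R)^{-1}\sum_k\eta_k^2\ell_k(Y)D(x)/\ell_k(x)$. Integrating out $\alpha$ in polar coordinates shows that the density of $\eta$ is proportional to
$$(1+R)^{-(n+1)/2}\,\big(\eta^\top\Sigma_s^{-1}\eta+Y^2\big)^{-(p-n+2)/2}\sum_kr_k\ell_k(Y)\eta_k^2 .$$

**Step 2: the angular integral.** Write $\eta=\sqrt Y u$ with $\|u\|=1$. Put
$$P_1=\sum_k\ell_k(Y)u_k^2,\qquad P_2=\sum_k\frac{\ell_k(Y)}{\lambda_k}u_k^2,\qquad G(u)=u_i^2\sum_kr_k\ell_k(Y)u_k^2 .$$
Then
$$\mathbb E[\eta_i^2\psi(Y)]\propto\int_0^\infty Y^{n/2}\psi(Y)\int_{S^{p-1}}G(u)\,P_1^{-(n+1)/2}P_2^{-(p-n+2)/2}\,du\,dY .$$
By rescaling $a$ and $b$,
$$P_1^{-(n+1)/2}P_2^{-(p-n+2)/2}\propto\int_0^\infty\!\!\int_0^\infty\frac{a^{(n-1)/2}b^{-1/2}}{(aP_1+P_2+b)^{(p+4)/2}}\,da\,db .$$
Substitute $a=st/Y$ and $b=(Y-s)(t-Y)/Y$, where $0<s<Y<t$. Then $da\,db=(t-s)\,ds\,dt/Y$ and $aP_1+P_2+b=\sum_ku_k^2/v_k$.

Let $g\sim N(0,\operatorname{diag}(v_k))$. Since $G$ is homogeneous of degree four, polar coordinates give
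$$\int_{S^{p-1}}G(u)\Big(\sum_k\frac{u_k^2}{v_k}\Big)^{-(p+4)/2}du\ \propto\ \frac{\mathbb EG(g)}{\sqrt{D(s)D(t)}} .$$
Here $\mathbb EG(g)=v_i\sum_k(1+2\cdot\mathbf 1_{k=i})r_kv_k\ell_k(Y)$. The powers of $Y$ cancel and leave the measure $dY/\sqrt{(Y-s)(t-Y)}$. This is $\pi$ times the law of $s\cos^2\phi+t\sin^2\phi$. All integrands are nonnegative, so Tonelli's theorem justifies the interchanges. ∎

The next lemma converts moments of $s$ into sample sizes. Given $c>0$ and positive numbers $a_1,\dots,a_q$ with $c-2q+2<p$, let $\mu[c;a_1,\dots,a_q]$ be the probability measure proportional to
$$|s-t|\,\omega(s)\omega(t)\,\frac{ds\,dt}{st},\qquad \omega(x)=\frac{x^{c/2}}{\sqrt{D(x)}\,\prod_l\ell_{a_l}(x)} .$$
Put $c(x)=c-2\sum_lh_{a_l}(x)\in[c-2q,c]$, so that $2x\omega'(x)/\omega(x)=c(x)-d(x)$.

**Lemma A.2.** *Under this measure,*
$$\mathbb E\Big[2sF'(s)+\big(c(s)-d(s)\big)F(s)+\frac{sF(s)-tF(t)}{s-t}\Big]=0\tag{4}$$
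*for $F=1/\ell_\lambda$. Let $\psi>0$, with $\psi(s)$ and $s\psi(s)$ integrable.*

1. *If $c+7<p$ and $\psi(x)/x$ is nonincreasing, then $\mathbb E[s\psi(s)]\le\gamma_{c+7}\,\mathbb E\psi(s)$.*
2. *If $c-2q>5$ and $x^2\psi(x)$ is nondecreasing, then $\mathbb E[s\psi(s)]\ge\gamma_{c-2q-5}\,\mathbb E\psi(s)$.*

*Proof.* Multiply the density by the vector field $(sF(s),tF(t))$, integrate the divergence, and use the symmetry in $s,t$. This gives (4). The boundary terms vanish because $(1+x)F(x)\omega(x)$ decays like a power at $0$ and at $\infty$. The same argument applies to $F=x^2$ in part 1 and to $F=x^{-2}$ in part 2.

For $F=x^2$, use $\mathbb E[st]\le\mathbb Es^2$ to get $\mathbb E[s^2d(s)]\le(c+7)\mathbb Es^2$. The function $xd(x)$ is convex. Jensen's inequality for the law reweighted by $s$ gives $d(\mathbb Es^2/\mathbb Es)\le c+7$. This is part 1 for $\psi(x)=x$.

For $F=x^{-2}$, use $\mathbb E(st)^{-1}\le\mathbb Es^{-2}$ to get $\mathbb E[s^{-2}d(s)]\ge(c-2q-5)\mathbb Es^{-2}$. The function $d$ is concave, so $d(\mathbb Es^{-1}/\mathbb Es^{-2})\ge c-2q-5$. This is part 2 for $\psi(x)=x^{-2}$.

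Chebyshev's inequality extends both parts to the other weights. ∎

**Lemma A.3.** *Let $1\le n<p$. If $n+8<p$, then $\mathbb EY\le\gamma_{n+8}$. If $n>9$, then $\gamma_{n-9}\,\mathbb EY^{-2}\le\mathbb EY^{-1}<\infty$.*

*Proof.* Apply Lemma A.1 to $\psi(x)/x$ and sum over $i$. This writes the law of $Y$ as a mixture over pairs $(i,k)$. Each component is the law of $Y'=s\cos^2\phi+t\sin^2\phi$ under $\mu[n+1;\lambda_i,\lambda_k]$, reweighted by $\ell_k(Y')/Y'$. It suffices to treat one component.

The weight is decreasing, so the mean is at most $\mathbb EY'=\mathbb Es\le\gamma_{n+8}$.

Since $\ell_k$ is increasing, the ratio of the first to the second negative moment is at least $\mathbb EY'^{-2}/\mathbb EY'^{-3}$. Direct integration gives
$$\langle x^{-2}\rangle=\frac{s^{-1}+t^{-1}}{2\sqrt{st}},\qquad \langle x^{-3}\rangle=\frac{3s^{-2}+2(st)^{-1}+3t^{-2}}{8\sqrt{st}}\le\frac{s^{-2}+t^{-2}}{2\sqrt{st}} .$$
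So these moments are finite, and the ratio is at least $\mathbb Es^{-1}/\mathbb Es^{-2}$ computed under $\mu[n;\lambda_i,\lambda_k]$. By Lemma A.2(2), this is at least $\gamma_{n-9}$. ∎

## B Proof of the variance profile

Equal eigenvalues have equal $V_i$ by symmetry, so fix $\lambda_i>\lambda_j$. We interpolate between $V_j/w_j^V(y)$ and $V_i/w_i^V(y)$ and determine the sign of the derivative. The extra weight at $k=i$ in Lemma A.1 can contribute with the wrong sign. Identity (4) will show that the other terms compensate for it.

### B.1 Interpolation

Let $E_a=e_a^{(i,j)}$ and $x_0=E_{n-2}/E_{n-1}$. For $\lambda\in[\lambda_j,\lambda_i]$, write $\ell=\ell_\lambda$ and $h=h_\lambda$, and define
$$\bar e=E_{n-1}\ell_i(x_0)\ell_j(x_0),\qquad r=\frac{\bar e}{\ell(x_0)},\qquad H(s)=\sum_k\frac{\lambda_kr_k}{\ell_k(s)}+\frac{2\lambda r}{\ell(s)} .$$
At the two endpoints, $r$ equals $r_j$ and $r_i$. We also have
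$$v_k\langle\ell_k\rangle=\frac12\Big(\frac{\lambda_k}{\ell_k(s)}+\frac{\lambda_k}{\ell_k(t)}\Big).$$
By Lemma A.1 with $\psi=1$, the function
$$f(\lambda)=C\,\ell(y)^2\int\frac{H(s)}{\ell(s)\ell(t)}\,d\nu$$
therefore has endpoint values $V_j/w_j^V(y)$ and $V_i/w_i^V(y)$.

Let $\mathbb E$ now refer to $\mu[n+1;\lambda]$. The logarithmic derivative of the integrand in $\lambda$ is bounded, so we may differentiate under the integral. We find that $f'(\lambda)$ is a positive multiple of $J_1+J_2+2\lambda rT$, where
$$J_1=\mathbb E[(h(y)-h(s))H(s)]=\frac{\lambda}{\ell(y)}\,\mathbb E\frac{(y-s)H(s)}{\ell(s)},$$
$$J_2=\mathbb E[(h(y)-h(t))H(s)],\qquad T=\mathbb E\frac{1-h(x_0)-h(s)}{\ell(s)} .$$

We need two estimates. First, take $F=1/\ell$ in (4). Its last term is $1/(\ell(s)\ell(t))$, which lies in $[0,1/\ell(s)]$. Hence
$$\mathbb E\frac{n+1-4h(s)}{\ell(s)}\le\mathbb E\frac{d(s)}{\ell(s)}\le\mathbb E\frac{n+2-4h(s)}{\ell(s)} .\tag{5}$$
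Second, compare the expansions
$$\bar e=E_{n-1}+(\lambda_i+\lambda_j)E_{n-2}+\lambda_i\lambda_j\frac{E_{n-2}^2}{E_{n-1}},\qquad e_a=E_a+(\lambda_i+\lambda_j)E_{a-1}+\lambda_i\lambda_jE_{a-2}.$$
Log-concavity gives $\bar e\ge e_{n-1}$ and $\bar e\ge x_0e_n$. Thus
$$r\ge e_{n-1}(1-h(x_0)),\qquad \lambda r\ge e_nh(x_0).\tag{6}$$

### B.2 The case $y=\gamma_{n+9}$

We show that $f'\ge0$. The weight $H/\ell$ is decreasing, so Lemma A.2(1) gives $J_1\ge0$.

The term $J_2$ is a positive combination of the quantities $\mathbb E[(y-t)/(\ell(t)\ell_a(s))]$, with $a\in\{\lambda,\lambda_1,\dots,\lambda_p\}$. Each is a positive multiple of the mean of $(y-t)\ell_a(t)/\ell(t)$ under $\mu[n+1;\lambda,a]$. Lemma A.2(1) gives $J_2\ge0$. This settles the case $T\ge0$, so assume $T<0$.

By (3) with $a=n$, we have $e_{n-1}^{(k)}\le ye_n^{(k)}$. Hence $r_k\ell_k(y)\le ye_n$ for every $k$. The function $r\ell(y)=\bar e\,\ell(y)/\ell(x_0)$ is monotone in $\lambda$, so the same bound holds for it. Now use
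$$\frac{(y-s)\lambda_k}{\ell_k(s)}=\lambda_ky-h_k(s)\ell_k(y).$$
Multiply by $r_k$, sum over $k$, and add the corresponding term for $\lambda$ twice. With (6), this gives
$$\begin{aligned}(y-s)H(s)&\ge y(ne_n+2\lambda r)-ye_n\big(d(s)+2h(s)\big)\\&\ge ye_n\big(n+2h(x_0)-d(s)-2h(s)\big).\end{aligned}$$
Divide by $\ell(s)$ and apply the upper bound in (5). We obtain
$$J_1\ge\frac{\lambda}{\ell(y)}\,2ye_n|T|\ge2\lambda r|T| .$$
So $f'\ge0$, which proves Theorem 3.1(1) for $V$.

### B.3 The case $y=\gamma_{n-9}$

We show that $f'\le0$. The function $s^2H(s)/\ell(s)$ is increasing, so Lemma A.2(2) gives $J_1\le0$. Since $h$ increases and $H$ decreases,
$$J_1-J_2=\tfrac12\,\mathbb E\big[(h(t)-h(s))(H(s)-H(t))\big]\ge0 .$$
Thus $J_2\le0$. This settles the case $T\le0$, so assume $T>0$.

By (3) with $a=n-1$, we have $ye^{(k)}_{n-1}\le e^{(k)}_{n-2}$. Hence $r_k\ell_k(y)\le e_{n-1}$, and as before $r\ell(y)\le e_{n-1}$. This time use
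$$\frac{(s-y)\lambda_k}{\ell_k(s)}=1-\ell_k(y)(1-h_k(s)).$$
Summing as above and applying (6) gives
$$\begin{aligned}(s-y)H(s)&\ge(p-n+1)e_{n-1}+2r-e_{n-1}\big(p+2-d(s)-2h(s)\big)\\&\ge e_{n-1}\big(d(s)+2h(s)-n+1-2h(x_0)\big).\end{aligned}$$
Divide by $\ell(s)$ and apply the lower bound in (5). We obtain
$$-J_1\ge\frac{\lambda}{\ell(y)}\,2e_{n-1}T\ge2\lambda rT .$$
So $f'\le0$, which proves Theorem 3.1(2) for $V$. ∎

## C Proof of the bias profile

Again fix $\lambda_i>\lambda_j$. Write the columns of $X$ as $\sqrt{\lambda_k}z_k$, and let $Q=I-X^+X$. We first show that $B_i$ and $B_j$ are averages of $1/\ell_i$ and $1/\ell_j$ over one common random argument.

Let $Z=(z_i,z_j)$, $\Lambda=\operatorname{diag}(\lambda_i,\lambda_j)$ and
$$S=Z^\top\Big(\sum_{k\ne i,j}\lambda_kz_kz_k^\top\Big)^{-1}Z .$$
By the Woodbury identity, the $\{i,j\}$ block of $Q$ is $(I+\Lambda^{1/2}S\Lambda^{1/2})^{-1}$. The law of $S$ is invariant under conjugation by rotations. Given its eigenvalues $y_1,y_2$, we may therefore write, with $\phi$ uniform,
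$$Q_{ii}=\frac{b_2^2\cos^2\phi+b_1^2\sin^2\phi}{a_1^2b_2^2\cos^2\phi+a_2^2b_1^2\sin^2\phi},\qquad a_l=\sqrt{\ell_i(y_l)},\quad b_l=\sqrt{\ell_j(y_l)} .$$
The mean of $\cos^2\phi/(u^2\cos^2\phi+v^2\sin^2\phi)$ is $1/(u(u+v))$. It follows that
$$\mathbb E[Q_{ii}\mid y_1,y_2]=\frac{a_1b_1+a_2b_2}{a_1^2\,a_2b_2+a_2^2\,a_1b_1}=\frac1{\ell_i(\zeta)},\qquad \zeta=\frac{y_1a_2b_2+y_2a_1b_1}{a_1b_1+a_2b_2}.$$
The variable $\zeta$ is symmetric in $i$ and $j$. Hence also $\mathbb E[Q_{jj}\mid y_1,y_2]=1/\ell_j(\zeta)$.

Put $u_i=\ell_i(y)/\ell_i(\zeta)$, and define $u_j$ likewise. Then $\mathbb Eu_i=B_i/w_i^B(y)$. The three numbers
$$\mathbb E[u_i-u_j],\qquad \mathbb E[(u_i-1)u_j],\qquad \mathbb E[(u_j-1)u_i]\tag{7}$$
have the same sign, because each is a positive multiple of $\mathbb E[(y-\zeta)/(\ell_i(\zeta)\ell_j(\zeta))]$.

By Sherman–Morrison, $Q_{ii}=1/\ell_i(Y_i)$, where $Y_i$ is the variable $Y$ for the design with column $i$ deleted. Deleting a column lowers $d$ by an amount between 0 and 1. So Lemma A.3 gives $\mathbb EY_i\le\gamma_{n+9}$ when $n+9<p$, and $\mathbb EY_i^{-1}\ge\gamma_{n-9}\,\mathbb EY_i^{-2}$ when $n>9$.

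**The case $y=\gamma_{n+9}$.** Jensen's inequality gives $\mathbb Eu_i=\ell_i(y)\,\mathbb E[1/\ell_i(Y_i)]\ge1$. Both $u_i$ and $u_j$ decrease in $\zeta$, so
$$\mathbb E[u_iu_j]\ge\mathbb Eu_i\,\mathbb Eu_j\ge\mathbb Eu_j .$$
The numbers in (7) are therefore nonnegative.

**The case $y=\gamma_{n-9}$.** The function $x^2/\ell_i(x)^2$ increases. Chebyshev's inequality thus gives $\mathbb E[(Y_i-y)/\ell_i(Y_i)^2]\ge0$, which is equivalent to $\ell_i(y)\,\mathbb EQ_{ii}^2\le\mathbb EQ_{ii}$. Conditional Jensen gives $\mathbb Eu_i^2\le\mathbb Eu_i$, and the same holds for $j$. The last two numbers in (7) sum to
$$2\,\mathbb E[u_iu_j]-\mathbb Eu_i-\mathbb Eu_j\le\mathbb E[u_i^2-u_i]+\mathbb E[u_j^2-u_j]\le0 .$$
So all three are nonpositive. This completes the proof of Theorem 3.1. ∎

## D Proof of beneficial and malignant shifts

### D.1 Proof of Theorem 3.4

For any $y$, write
$$\mathcal D_U(n)=\sum_ia_i\varphi_i,\qquad a_i=\Delta_iw_i^U(y),\qquad \varphi_i=U_i/w_i^U(y)>0 .$$
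For $y=\gamma_{n+9}$, the sequence $\varphi$ is nonincreasing by Theorem 3.1. Part 1 follows from
$$\sum_ia_i\varphi_i=\varphi_p\sum_{i\le p}a_i+\sum_{k<p}(\varphi_k-\varphi_{k+1})\sum_{i\le k}a_i .$$
Part 2 follows by taking $y=\gamma_{n-9}$ and summing from the other end. Replacing $\Delta$ by $-\Delta$ gives the reversed statements.

For part 3, let $m(x)=xd'(x)=\sum_ih_i(x)(1-h_i(x))$. Then $m_n=m(\gamma_n)\le\min(n,p-n)$. A decisive $n$ has $m_n>18$, so both parts of Theorem 3.1 apply.

We have $\frac{d}{dr}\log\gamma_r=1/m(\gamma_r)$ and $|xm'(x)|\le m(x)$. So $r\mapsto m(\gamma_r)$ is 1-Lipschitz, and
$$\Big|\log\frac{\gamma_{n\pm9}}{\gamma_n}\Big|\le\int_0^9\frac{du}{m_n-u}=\log\frac1\vartheta,\qquad\vartheta:=1-\frac9{m_n}.$$
The function $\log(w_i^U/w_j^U)$ is 2-Lipschitz in $\log x$. At $y=\gamma_n$, Theorem 3.1 therefore gives
$$\min_i\varphi_i\ge\vartheta^2\max_i\varphi_i .\tag{8}$$

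Let $P$ and $N$ be the sums of $|a_i|\varphi_i$ over positive and negative $a_i$ respectively. If $\Phi_U(\gamma_n)\le0$, then (8) gives $N\ge\vartheta^2P$. Hence
$$\mathcal D_U(n)=P-N\le(1-\vartheta^2)P\le\frac{18}{m_n}(P+N).$$
So at a decisive $n$, $\mathcal D_U(n)>0$ forces $\Phi_U(\gamma_n)>0$. The negative case is symmetric.

Merge equal eigenvalues, which cannot add sign changes to $\Delta$. The rule of signs with $\kappa_i=1/\lambda_i$ then shows that $\Phi_U$ changes sign at most $K$ times.

To attain the bound, take $K+1$ distinct eigenvalues and points $0<x_0<\dots<x_K$. By the rule of signs, the matrix $(w_i^U(x_a))$ is invertible. Choose $\Delta$ so that the values $\Phi_U(x_a)$ alternate in sign, and scale it so that $\lambda_i+\Delta_i>0$. This $\Delta$ has exactly $K$ sign changes.

Now repeat each pair $(\lambda_i,\Delta_i)$ $L$ times. Take $n=\lfloor Ld(x_a)\rfloor$, where $d$ belongs to the original list. As $L\to\infty$, we have $\gamma_n\to x_a$ and $m_n\to\infty$. By (8), the ratio $\mathcal D_U(n)/\sum_i|\Delta_i|U_i$ has a nonzero limit with the sign of $\Phi_U(x_a)$. These $K+1$ sample sizes are thus decisive for large $L$, and their signs alternate. ∎

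### D.2 Proof of Theorem 3.2

Choose $\lambda\in(\lambda_{k+1},\lambda_k)$. The ratio $\ell_\lambda/\ell_i$ strictly decreases for $i\le k$ and strictly increases for $i>k$. So $\ell_\lambda\Phi_B$ and $\ell_\lambda^2\Phi_V$ are strictly decreasing. Thus $\Phi_U$ is positive on $(0,x_U)$ and negative on $(x_U,\infty)$.

At $0$, these two decreasing functions equal $\sum_i\Delta_i$ and $\sum_i\lambda_i\Delta_i$. At infinity, both tend to positive multiples of $\sum_i\Delta_i/\lambda_i$. This proves the trace criteria.

Since $a/\ell_a(x)$ increases in $a$, we have $\Phi_V(x)\ge\frac{\lambda}{\ell_\lambda(x)}\Phi_B(x)$. Hence $x_B\le x_V$, and so $n_B\le n_V$.

If $n<n_U-9$, then $n+9<p$ and $\Phi_U(\gamma_{n+9})>0$. The partial sums in Theorem 3.4(1) first rise from $0$ and then fall to this positive total. They are all nonnegative, so $\mathcal D_U(n)>0$. If $n>n_U+9$, then $n>9$ and $\Phi_U(\gamma_{n-9})<0$. The same argument with Theorem 3.4(2) gives $\mathcal D_U(n)<0$. ∎

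### D.3 Proof of Theorem 3.5

Append $L$ independent Gaussian features of variance $\tau/L$ to the design. The Gram matrix becomes $A_L=XX^\top+W_L$, where $W_L\to\tau I$ almost surely. The effective dimension converges to $d(x)+\tau x$.

For an original column $x^i$, the profiles of the enlarged design are
$$\mathbb E[1-x^{i\top}A_L^{-1}x^i]\qquad\text{and}\qquad\mathbb E\|A_L^{-1}x^i\|^2 .$$
The first integrand is bounded. The second is at most $\operatorname{tr}A_L^{-1}\le\operatorname{tr}W_L^{-1}$. This bound converges almost surely to $n/\tau$, and its mean $nL/(\tau(L-n-1))$ has the same limit, so it is uniformly integrable. The profiles therefore converge to
$$B_i^\tau=\mathbb E\big[\tau(X^\top X+\tau I)^{-1}\big]_{ii},\qquad V_i^\tau=\mathbb E\big[X^\top X(X^\top X+\tau I)^{-2}\big]_{ii}.$$

Theorem 3.1 passes to the limit, with $d(x)+\tau x$ in place of $d(x)$ and no upper restriction on $n$. The argument of Appendix D.2 then places the two crossovers at $n_U+\tau x_U$.

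Finally, the ridge variance is $\sigma^2\sum_i(\Sigma_t)_{ii}V_i^\tau$, and the ridge excess risk is
$$\sum_i(\Sigma_t)_{ii}\big(\rho^2B_i^\tau+(\sigma^2-\tau\rho^2)V_i^\tau\big).$$
The second term vanishes when $\tau=\sigma^2/\rho^2$. ∎

## E Proof of tightness

We prove Theorem 3.6. Take $n=1$, $p=8$ and source eigenvalues $(1,1,1,1,1,1,2\epsilon,\epsilon)$. For a single sample,
$$g_i:=\frac{V_i}{\lambda_i}=\mathbb E\frac{z_i^2}{(\sum_k\lambda_kz_k^2)^2}=\frac14\int_0^\infty\frac{x\,dx}{\ell_i(x)\sqrt{D(x)}} .$$
As $\epsilon\to0$, both $g_7$ and $g_8$ stay bounded. By monotone convergence,
$$\frac{g_8-g_7}{\epsilon}=\frac14\int_0^\infty\frac{x^2\,dx}{\ell_7(x)\ell_8(x)\sqrt{D(x)}}\longrightarrow\frac14\int_0^\infty\frac{x^2\,dx}{(1+x)^3}=\infty .$$

Fix $M>0$. Set $\Delta_7=c\,\ell_7(M)^2/\lambda_7$ and $\Delta_8=-c\,\ell_8(M)^2/\lambda_8$, and let all other $\Delta_i$ vanish. Choose $c>0$ small enough that the diagonal target covariance is positive definite. This shift is head-heavy with $x_V=M$, so $n_V\ge6M/(1+M)$. However, for small $\epsilon$,
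$$\mathcal D_V(1)=c\big(\ell_7(M)^2g_7-\ell_8(M)^2g_8\big)=c\big(O(\epsilon)-(g_8-g_7)\big)<0 .$$
The variance thus falls at $n=1$, although $n_V-1\ge6M/(1+M)-1$. For large $M$, this exceeds any given number smaller than 5. ∎
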